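\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{On the stochastic ordering of overlap times in the $M/G/1$ queue:\\ a sharp load threshold under a Farlie-Gumbel-Morgenstern copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stable $M/G/1$ queue in which each service time and the following interarrival time are coupled by a Farlie-Gumbel-Morgenstern copula with parameter $\theta\in[-1,1]$. We ask whether raising $\theta$ makes an overlap longer than $x$ less likely, for every $x$. For the waiting time and the minimum overlap time the answer is yes, for every service time distribution. For the maximum overlap time the answer is yes for all service time distributions with load $\rho$ if and only if $\rho\le\rho_*=0.3822\ldots$, where $z=e^{-\rho_*}$ solves $z^3+z=1$. With Poisson arrivals, any positive regression dependence of the service time on the interarrival time also makes the waiting time and the minimum overlap time stochastically smaller than under independence. The ordering of the minimum overlap time can fail for Erlang arrivals of high order. It also fails for the concordance order: among continuous costs of polynomial growth, only increasing affine costs of the minimum overlap time are always reduced in expectation by greater concordance.
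\end{abstract}
\vspace{2mm}

\noindent\textbf{Keywords}: Queues, maximum overlap time, minimum overlap time, Farlie-Gumbel-Morgenstern copula, stochastic order, ruin probability

\section{Introduction}\label{intro}
The time that two customers spend together in a service system is used as a measure of exposure to infection \cite{kang,palomo21}. A customer's maximum overlap time was studied for the $M/M/1$ queue in \cite{palomo}, and the maximum and the minimum adjacent overlap times for the $G/G/1$ queue in \cite{boxpen}. Dimitriou \cite{dim} derived their Laplace-Stieltjes transforms (LSTs) when service and interarrival times are coupled by a Farlie-Gumbel-Morgenstern (FGM) copula, and examined the two means numerically. Exposure is often judged by whether an overlap exceeds a cutoff, and means do not settle this. We therefore ask whether stronger dependence lowers the probability of exceeding \emph{every} cutoff, that is, whether it orders overlap times in the usual stochastic order.

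The closest results concern the waiting time and a weaker order. M\"uller \cite{muller} showed that stronger positive dependence between a service time and the next interarrival time reduces the waiting time in the increasing convex order. Badila, Boxma and Resing \cite{bbr} proved convex-type comparisons for mixed Erlang models, and in \cite{bbr2} they report numerical evidence of a pointwise ordering of ruin functions in such models. Classical comparisons in the usual stochastic order cover other situations, such as $M/G/1$ queues with different service time distributions \cite{rs} and Markov-modulated input \cite{afrs}. Transforms for the risk process dual to the FGM queue are in \cite{cmm}, and in \cite{cv} for Erlang arrivals. We know of no earlier proof of the comparisons below, even for the waiting time.

\subsection{Our contribution}
All queues are stable and in steady state. The words increasing and decreasing are meant in the weak sense.
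\begin{itemize}
\item For Poisson arrivals and the FGM copula, the maximum overlap time is stochastically decreasing in $\theta$ for every service time distribution with load $\rho$ if and only if $\rho\le\rho_*=0.3822\ldots$ (Theorem \ref{thmax}). At every higher load there is an example in which the probability of meeting another customer increases strictly with $\theta$.
\item In the same model, the waiting time and the minimum overlap time are stochastically decreasing in $\theta$ for every service time distribution (Theorem \ref{thmin}). In particular, the ruin probability in the model of \cite{cmm} decreases in $\theta$ at every initial surplus. The result for the minimum overlap time does not extend to Erlang arrivals of high order (Proposition \ref{erl}).
\item For Poisson arrivals, the waiting time and the minimum overlap time are stochastically smaller under positive regression dependence than under independence (Theorem \ref{thsi}). Under the concordance order alone, the mean is essentially the only expected cost of the minimum overlap time that is always ordered (Theorem \ref{thconc}).
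\end{itemize}
The two overlap times thus behave in opposite ways. The maximum always inherits M\"uller's convex comparison, but need not be stochastically ordered in the FGM model. The minimum does not inherit the convex comparison, but is stochastically ordered in that model.

We now fix the model. The pairs $(S_n,A_n)$, $n\in\mathbb Z$, are i.i.d. Here $S_n$ is the service time of customer $n$, and $A_n$ is the time between arrivals $n$ and $n+1$. Service is in order of arrival, both means are finite, and $\rho=E(S)/E(A)<1$. Put $X_n=S_n-A_n$, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The stationary waiting times are
\[
W_n=\sup_{k\ge0}\,(X_{n-1}+\dots+X_{n-k}),\qquad W_{n+1}=[W_n+X_n]^+ .
\]
As in \cite{boxpen,dim}, the maximum and minimum overlap times of customer $n$ are
\begin{equation}\label{MV}
M_n=\max(W_n,W_{n+1})=W_n+X_n^+,\qquad V_n=\min(W_n,W_{n+1})=W_{n+1}-X_n^+ .
\end{equation}
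We drop the index for a generic customer, so that $W$ and $X$ are independent. We write $Y\le_{st}Y'$ if $P(Y>x)\le P(Y'>x)$ for all $x$.

Let $F$ and $G$ be the distribution functions of $S$ and $A$. In the FGM model, $S=F^{-1}(U)$ and $A=G^{-1}(U')$, where $(U,U')$ has density $1+\theta(1-2u)(1-2u')$ on $[0,1]^2$ and $\theta\in[-1,1]$; see \cite{nelsen}. We allow $F$ to have atoms. Integrating the density gives
\begin{equation}\label{cond}
P(A>y\mid U)=1-G(y)+\theta(2U-1)G(y)(1-G(y)).
\end{equation}
A superscript $\theta$ indicates the model when this is needed.

Section \ref{secmax} treats the maximum overlap time and Section \ref{secmin} the minimum. Section \ref{secgen} goes beyond the FGM family, and Section \ref{secnum} contains examples.

\section{The maximum overlap time}\label{secmax}
If every $S_n$ is replaced by $\min(S_n,c)$, the resulting $W$, $M$ and $V$ increase to the original ones as $c\to\infty$. Truncation preserves the FGM representation and does not increase the load. It is therefore enough to prove our stochastic comparisons for bounded service times.

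We start with a formula for the effect of a change in dependence. Suppose that $S$ is bounded, that the marginals are fixed, and that the law of $(S,A)$ is an affine function of a parameter $\theta$ in a compact interval. Put $Z_n=X_1+\dots+X_n$, $Z_0=0$, and
\begin{equation}\label{defq}
d(x)=\frac{\partial}{\partial\theta}P(X\le x),\qquad q(x)=\sum_{n\ge0}E\,d(x-Z_n),\qquad x\in\mathbb R .
\end{equation}
There are $\eta>0$ and $r_0<1$ such that $E(e^{\eta X})\le r_0$ at both endpoints of the interval, and hence for all $\theta$. The function $d$ is bounded and vanishes for large $x$. So the $n$th term of \eqref{defq} is at most $Cr_0^ne^{-\eta x}$ in absolute value, uniformly in $\theta$.

\begin{lemma}\label{sens}
In this setting, for $Y\in\{W,M,V\}$, $\theta_1<\theta_2$ and almost every $x\ge0$,
\begin{equation}\label{sensf}
P(Y^{\theta_2}\le x)-P(Y^{\theta_1}\le x)=\int_{\theta_1}^{\theta_2}E\big(b_Y(x-W);\,W\le x\big)\,d\theta,
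\end{equation}
where the integrand is computed in model $\theta$, and
\begin{align}
b_W(x)&=q(x),\nonumber\\
b_M(x)&=d(x)+E\big(q(x-X^+);\,X\le x\big),\label{bM}\\
b_V(x)&=P(X>0)\,q(x)+E\big(q(x-X);\,X\notin(0,x]\big).\label{bV}
\end{align}
Hence $Y^\theta$ is stochastically decreasing in $\theta$ if $b_Y\ge0$ on $[0,\infty)$ for every $\theta$.
\end{lemma}
\begin{proof}
Let $w^*(s)=E(e^{-sW})$ and $\xi(s)=E(e^{-sX^+})$, $s>0$. For a function $f$ write $f^*(s)=\int_0^\infty e^{-sx}f(x)dx$. Spitzer's identity \cite{spitzer} states that
\begin{equation}\label{spitzer}
\log w^*(s)=\sum_{n\ge1}\frac1n\Big(E\big(e^{-sZ_n^+}\big)-1\Big).
\end{equation}
We have $E(e^{-sZ_n^+})=s\int_0^\infty e^{-sx}P(Z_n\le x)dx$ and $\partial_\theta P(Z_n\le x)=nE\,d(x-Z_{n-1})$. The bound above justifies termwise differentiation, so $\partial_\theta w^*=sw^*q^*$ and $\partial_\theta\xi=sd^*$. By \eqref{MV}, the LST of $M$ is $w^*\xi$. Since $\{M_n,V_n\}=\{W_n,W_{n+1}\}$, the LST of $V$ is $2w^*-w^*\xi$.

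Differentiate the three LSTs in $\theta$, divide by $s$, integrate over $[\theta_1,\theta_2]$ and invert. This gives \eqref{sensf} with the stated $b_W$ and $b_M$, and with $b_V=2q-b_M$. By \eqref{defq}, $d(x)=q(x)-Eq(x-X)$. Therefore
\[
b_V(x)=q(x)+Eq(x-X)-P(X\le0)\,q(x)-E\big(q(x-X);\,0<X\le x\big),
\]
which is \eqref{bV}. The last claim follows from right continuity in $x$.
\end{proof}

We also use the classical idle period identity; see \cite[Chapters VIII and X]{asm}. Let $\pi=P(W=0)$, and let $I$ have the law of $-(W+X)$ given $W+X\le0$. Taking expectations in $e^{-sy^+}+e^{sy^-}=1+e^{-sy}$ with $y=W+X$ gives
\begin{equation}\label{WH}
w^*(s)\big(1-E(e^{-sX})\big)=\pi\big(1-E(e^{sI})\big)
\end{equation}
wherever the transforms converge absolutely.

For the rest of this section, arrivals are Poisson and the copula is FGM. We choose the time unit so that the arrival rate is $\lambda=1$ and $\rho=E(S)$. Define
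\[
h(y)=F(y)(1-F(y)),\qquad K(y)=e^{-y}-e^{-2y},\qquad y\ge0,
\]
and let both functions vanish for $y<0$. Since $E(2U-1;\,S>y)=h(y)$, Fubini's theorem gives $E((2U-1)f(S))=\int_0^\infty f'(y)h(y)dy$ for Lipschitz $f$. With \eqref{cond}, this yields
\begin{equation}\label{dp}
d(x)=\int_0^\infty h(x+y)K'(y)\,dy,\qquad p:=P(X\le0)=\phi_S(1)+\theta d(0),
\end{equation}
where $\phi_S(s)=E(e^{-sS})$. The main result of this section is the following.

\begin{theorem}\label{thmax}
Consider the $M/G/1$ queue under the FGM copula. Let $z=0.682327\ldots$ be the real root of $z^3+z=1$, and let $\rho_*=-\log z=0.382245\ldots$.
\begin{enumerate}
\item[(i)] If $\rho\le\rho_*$, then $M^{\theta_2}\le_{st}M^{\theta_1}$ for $-1\le\theta_1<\theta_2\le1$, for every service time distribution.
\item[(ii)] For every $\rho\in(\rho_*,1)$ there is a two-point service time distribution with load $\rho$ for which $P(M^\theta>0)$ is strictly increasing on $[-1,1]$.
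\end{enumerate}
\end{theorem}

\subsection{The waiting time}
Put
\[
L(s)=s-1+\phi_S(s),\qquad D_\theta(s)=(s-2)L(s)+\theta s^2h^*(s).
\]
The function $L$ is convex, with $L(0)=0$ and $1-\rho\le L'\le1$. Part (i) of the next lemma is a form of the known transform \cite{cmm,dim}. We derive it because part (ii) needs the law of $I$.

\begin{lemma}\label{wait}
\begin{enumerate}
\item[(i)] $D_\theta$ has a unique positive zero $\tau=\tau_\theta$. It satisfies $\tau>1$, and
\begin{equation}\label{wf}
w^*(s)=\frac{\pi s(s-\tau)}{D_\theta(s)},\qquad \pi=\frac{2(1-\rho)}{\tau},\qquad D_\theta'(\tau)=\frac{2(1-\rho)}{w^*(\tau)} .
\end{equation}
\item[(ii)] If $S$ is bounded, then for every $x\in\mathbb R$,
\begin{equation}\label{qf}
q(x)=\frac1\pi\,E\int_0^\infty h(x-W+y)\,e^{-\tau y}\,dy\ \ge\ 0 .
\end{equation}
\item[(iii)] $W^\theta$ is stochastically decreasing in $\theta$. Both $\tau_\theta$ and $D_\theta'(\tau_\theta)$ are decreasing in $\theta$, and $\tau_0=2$.
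\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $x\ge0$ we have $\pi P(I>x)=P(A>W+S+x)$. By \eqref{cond} this is a linear combination of $e^{-x}$ and $e^{-2x}$. The coefficient of $e^{-x}$ is $E\big(e^{-W-S}(1+\theta(2U-1))\big)>0$. Also $P(I>0)=1$, since $A$ has a conditional density. Hence there is $\tau>1$ with
\begin{equation}\label{idle}
P(I>x)=(\tau-1)e^{-x}+(2-\tau)e^{-2x},\qquad 1-E(e^{-sI})=\frac{s(s+\tau)}{(s+1)(s+2)} .
\end{equation}
From \eqref{cond} we also get $1-E(e^{-sX})=D_\theta(s)/((1-s)(2-s))$ for $0<s<1$. So \eqref{WH} becomes $w^*(s)D_\theta(s)=\pi s(s-\tau)$, and this extends analytically to all $s>0$. Since $w^*>0$, the only positive zero of $D_\theta$ is $\tau$. The last two formulas in \eqref{wf} follow by letting $s\to0$ and $s\to\tau$.

(ii) Let $R=\sum_{n\ge0}P(Z_n\in\cdot)$, so that $q=d*R$. Let $R_I$ be the renewal measure of $I$, including its unit atom at zero. On the line $\mathrm{Re}(s)=-\eta$, identity \eqref{WH} shows that $R$ is the convolution of $\pi^{-1}P(W\in\cdot)$ with the reflection of $R_I$. By \eqref{idle}, the Laplace transform of $K'*R_I$ is
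\[
\frac{s}{(s+1)(s+2)}\cdot\frac{(s+1)(s+2)}{s(s+\tau)}=\frac1{s+\tau}.
\]
Thus \eqref{dp} gives $\int d(x+y)R_I(dy)=\int_0^\infty h(x+y)e^{-\tau y}dy$, and \eqref{qf} follows.

(iii) The first claim follows from (ii), Lemma \ref{sens} and truncation. Then $\pi$ increases in $\theta$, so $\tau_\theta$ decreases by \eqref{wf}. Consequently $E(\exp(-\tau_\theta W^\theta))$ increases, and $D'_\theta(\tau_\theta)$ decreases. Finally, $D_0(2)=0$.
\end{proof}

For later use, direct differentiation gives
\begin{equation}\label{Dprime}
D_\theta'(\tau)=L(\tau)+(\tau-2)L'(\tau)-\theta\int_0^\infty h(y)\,\tau(\tau y-2)e^{-\tau y}\,dy .
\end{equation}

\subsection{The inequality behind the threshold}
Let $S$ be bounded and $x\ge0$. Since $q\ge0$, we may keep only the event $X\le0$ in \eqref{bM}, and only the range $y\ge W$ in \eqref{qf}. As $w^*(\tau)/\pi=\tau/D_\theta'(\tau)$, we obtain
\begin{equation}\label{J}
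b_M(x)\ge\int_0^\infty h(x+y)J(y)\,dy,\qquad J(y)=\frac{p\,\tau}{D_\theta'(\tau)}\,e^{-\tau y}+K'(y).
\end{equation}

\begin{proposition}\label{key}
If $\rho\le\rho_*$, the integral in \eqref{J} is nonnegative for all $x\ge0$ and $\theta\in[-1,1]$.
\end{proposition}

The idea is that a negative integral forces $h$ to have a long level interval that starts at some distance $\delta>0$ to the left of $\rho_*$. Every quantity in $J$ can then be bounded linearly in $\delta$, and the gain from starting further left outweighs these errors.\medskip

\begin{proof}
\emph{Step 1: rough bounds.} Write $\tau_{-1}=2+\kappa$ and $\Lambda=D'_{-1}(\tau_{-1})$. By Lemma \ref{wait}, $\kappa\ge0$, $1<\tau\le2+\kappa$ and $D_\theta'(\tau)\le\Lambda$. Jensen's inequality gives $\phi_S(s)\ge z^s$. Since $L(s)/s$ increases,
\[
\frac{L(\tau_{-1})}{\tau_{-1}}\ge\frac{L(2)}2\ge\frac{1+z^2}{2}=\frac1{2z}.
\]
The equation $D_{-1}(\tau_{-1})=0$ therefore gives $\kappa\le2z\,\tau_{-1}h^*(\tau_{-1})$. Using first $h\le1/4$, and then $2\le\tau_{-1}<2.35$, we find
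\begin{equation}\label{kappa}
\kappa\le z/2<0.35,\qquad \kappa\le3.21\,h^*(2).
\end{equation}
The positive and negative parts of $K'$ each have integral $1/4$. So $|d(0)|\le1/16$ and $p\ge z-1/16>0.61$. Since $\tau/D'_\theta(\tau)=w^*(\tau)/\pi\ge1$,
\[
J(y)\ge J_0(y):=0.61e^{-2.35y}+2e^{-2y}-e^{-y}.
\]
The function $e^yJ_0(y)$ is strictly decreasing, so $J_0$ changes sign once, from positive to negative. We need two evaluations:
\begin{equation}\label{evals}
\begin{aligned}
e^{0.89}J_0(0.89)&>0.183+0.821-1>0,\\
\int_{\rho_*}^2J_0(y)\,dy&=\tfrac{0.61}{2.35}\big(z^{2.35}-e^{-4.7}\big)+K(2)-K(\rho_*)>0.103+0.117-0.217>0 .
\end{aligned}
\end{equation}

\emph{Step 2: a level interval with negative contribution.} Suppose that, for some $\theta$ and some $x\ge0$,
\begin{equation}\label{contra}
\int_0^\infty h(x+y)J(y)\,dy<0 .
\end{equation}
We have
\[
h(t)=\int_0^{1/2}(1-2u)\,1\{F^{-1}(u)\le t<F^{-1}(1-u)\}\,du .
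\]
Hence there is $u\in(0,1/2)$ such that, with $a=F^{-1}(u)$, $b=F^{-1}(1-u)$, $a'=[a-x]^+$ and $b'=[b-x]^+$,
\begin{equation}\label{bad}
\int_{a'}^{b'}J(y)\,dy<0 .
\end{equation}
Moreover, since $\rho=\int_0^1F^{-1}(v)dv$,
\begin{equation}\label{budget}
(1-2u)a+ub\le\rho_* .
\end{equation}
By \eqref{evals} and \eqref{bad}, $b\ge b'>0.89>2\rho_*$, and then \eqref{budget} gives $a<\rho_*$. The function $t\mapsto\int_{\rho_*}^tJ_0(y)dy$ first increases and then decreases, so by \eqref{evals} it is nonnegative on $[\rho_*,2]$. Thus \eqref{bad} forces $b'>2$. Also $a'>0$, because $\int_0^{b'}J(y)dy\ge K(b')\ge0$. Define
\[
\delta_0=\rho_*-a>0,\qquad\delta=\rho_*-a'=\delta_0+x\in(0,\rho_*),\qquad\alpha=e^{-a'}=ze^\delta .
\]

\emph{Step 3: bounds that are linear in $\delta$.} By \eqref{budget}, $u(b-2a)\le\delta_0$, so $u\le\delta_0/(2-2\rho_*)\le0.81\delta_0$. Use $h\le F$ to the left of $a$ and $h\le1-F$ to the right. Since $P(S<a)\le u$,
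\begin{equation}\label{mass}
\int_0^\infty h(y)\,dy\le E|S-a|=\rho-a+2E[a-S]^+\le\delta_0+2ua\le1.62\,\delta_0 .
\end{equation}

Let $Y$ have density proportional to $h(x+y)$ on $y>0$, and define $y_1$ by $e^{-2y_1}=E(e^{-2Y})$. Jensen's inequality gives $E(e^{-Y})\le e^{-y_1}$ and $E(e^{-2.35Y})\ge e^{-2.35y_1}$. So $J_0(y_1)\le EJ_0(Y)<0$ by \eqref{contra}, and $y_1>0.89$. Since $e^{-1.78}<0.17$, \eqref{mass} and \eqref{kappa} yield
\begin{equation}\label{k2}
h^*(2)\le x/4+0.17\cdot1.62\,\delta_0\le0.276\,\delta,\qquad\kappa\le0.886\,\delta .
\end{equation}

Next we bound $p$. Since $K'\ge-1/8$, \eqref{mass} gives $d(0)\ge-\delta/4$. In the other direction, $K'(x+y)\le e^{-x}K'(y)\le e^{-x}J(y)$ for $y>0$. Thus $\int_x^\infty h(y)K'(y)dy<0$ by \eqref{contra}, and $K'\le1$ gives $d(0)\le x/4\le\delta/4$. By \eqref{dp},
\begin{equation}\label{p2}
p\ge z-\delta/4 .
\end{equation}

Finally we bound $\Lambda$. We have $\phi_S(2)\le u+(1-u)\alpha^2\le\alpha^2+u(1-z^2)\le\alpha^2+0.433\,\delta$. Apply \eqref{Dprime} with $\theta=-1$, and use $L'\le1$ and $(t-2)e^{-t}\le e^{-3}$:
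\begin{equation}\label{L2}
\begin{aligned}
\Lambda&\le1+\phi_S(2)+2\kappa+2.35\,e^{-3}\int_0^\infty h(y)\,dy\\
&\le1+\alpha^2+(0.433+1.772+0.19)\,\delta\le1+\alpha^2+2.4\,\delta .
\end{aligned}
\end{equation}

\emph{Step 4: the contradiction.} Let $\beta=e^{-b'}<\alpha$. Since $1<\tau\le2+\kappa$,
\[
e^{-\tau a'}-e^{-\tau b'}\ge e^{-\tau a'}(1-\beta/\alpha)\ge(\alpha-\beta)\,\alpha e^{-\kappa a'} .
\]
Also $K(a')-K(b')=(\alpha-\beta)(1-\alpha-\beta)\le(\alpha-\beta)(1-\alpha)$. So \eqref{bad} implies
\begin{equation}\label{last}
p\,\alpha e^{-\kappa a'}<\Lambda(1-\alpha).
\end{equation}
By \eqref{k2}, $\kappa a'\le0.34\,\delta$. With \eqref{p2} and $\delta<\rho_*$, the left-hand side of \eqref{last} is at least
\[
(z-\delta/4)\,z\,(1+0.66\,\delta)=z^2+z\delta\,(0.66z-0.25-0.165\,\delta)\ge z^2+0.09\,\delta .
\]
At $\delta=0$, the quantity $(1+\alpha^2)(1-\alpha)$ equals $z^2$, because $z^3+z=1$. Its derivative in $\delta$ is $-(\alpha-2\alpha^2+3\alpha^3)$. The polynomial in parentheses is increasing and exceeds $0.704$ at $\alpha=z$. By \eqref{L2}, the right-hand side of \eqref{last} is therefore at most
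\[
z^2-0.704\,\delta+2.4(1-z)\,\delta\le z^2+0.06\,\delta .
\]
This contradicts \eqref{last}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmax}]
Part (i) follows from truncation, Lemma \ref{sens}, \eqref{J} and Proposition \ref{key}.

For (ii), note that $P(M=0)=\pi p$. Since $D'_\theta(\tau)>0$, we may differentiate $D_\theta(\tau_\theta)=0$ implicitly. With \eqref{dp} and \eqref{wf} this gives
\begin{equation}\label{atom}
\frac{\partial}{\partial\theta}\log P(M=0)=\frac{\tau h^*(\tau)}{D'_\theta(\tau)}+\frac{d(0)}{p}.
\end{equation}
Fix $a\in(\rho_*,\rho)$ and put $\alpha=e^{-a}<z$. Let $S=a$ with probability $1-r$, and $S=b:=a+(\rho-a)/r$ with probability $r$. Then $E(S)=\rho$ and $h=r(1-r)1_{[a,b)}$.

The equation for $\tau$ gives $(1-\rho)|\tau-2|\le\tau h^*(\tau)\le r$. So, as $r\to0$, we have $\tau\to2$ uniformly in $\theta$. By \eqref{dp} and \eqref{Dprime}, the following limits are also uniform:
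\[
\frac{\tau h^*(\tau)}r\to\alpha^2,\qquad D'_\theta(\tau)\to1+\alpha^2,\qquad\frac{d(0)}r\to\alpha^2-\alpha,\qquad p\to\alpha .
\]
Hence \eqref{atom}, divided by $r$, converges uniformly on $[-1,1]$ to
\[
\frac{\alpha^2}{1+\alpha^2}+\alpha-1=\frac{\alpha^3+\alpha-1}{1+\alpha^2}<0 .
\]
Any sufficiently small $r$ gives the required distribution.
\end{proof}

In this example, raising $\theta$ places longer gaps after the rare long services. The law of $A$ is fixed, so the ordinary services are followed by slightly shorter gaps. An arriving customer becomes more likely to find the system empty, but less likely to finish before the next arrival. In the limit $r\to0$ the second effect is the larger one exactly when $a>\rho_*$.

\section{The minimum overlap time}\label{secmin}
Formula \eqref{bV} contains no term in $d$, so no restriction on the load is needed here.

\begin{theorem}\label{thmin}
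Consider the $M/G/1$ queue under the FGM copula, with any service time distribution and $\rho<1$. For $-1\le\theta_1<\theta_2\le1$,
\[
W^{\theta_2}\le_{st}W^{\theta_1}\qquad\text{and}\qquad V^{\theta_2}\le_{st}V^{\theta_1}.
\]
\end{theorem}
\begin{proof}
We may take $S$ bounded. By \eqref{qf}, $q\ge0$ on the whole real line. So $b_W\ge0$, and $b_V\ge0$ by \eqref{bV}. Lemma \ref{sens} completes the proof.
\end{proof}

\begin{remark}\rm
With claims $S_n$, preceding interclaim times $A_n$ and unit premium rate, the ruin probability from initial surplus $x$ is $P(\sup_nZ_n>x)=P(W>x)$. Thus, under positive safety loading, the ruin probability in the compound Poisson model with FGM dependence \cite{cmm} decreases in $\theta$ for every $x$ and every claim size distribution.
\end{remark}

The second model in \cite{dim} has Erlang interarrival times. Theorem \ref{thmin} does not extend to all such queues.

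\begin{proposition}\label{erl}
Let $x_1=\sqrt2/10$ and $x_2=\sqrt3/10$. Let $S$ take the values $0$, $1+x_1$, $1+x_2$ with probabilities $1/4$, $1/4$, $1/2$, and let $A$ be Erlang of order $n$ with mean $1$. Under the FGM copula, $P(V^{1}>x_1)>P(V^{0}>x_1)$ for all sufficiently large $n$.
\end{proposition}
\begin{proof}
Here $\rho<0.88$. Let $\widetilde W_j$ and $\widetilde V_j$ refer to the queue with the same service times and $A\equiv1$. Its increments take the values $-1,x_1,x_2$, which are linearly independent over $\mathbb Q$. Hence the supremum defining $\widetilde W_j$ has a unique maximizer. Also, a sum of consecutive increments equals $x_1$ only if it is a single increment $x_1$. It follows that
\[
B:=\{\widetilde V_0=x_1\}=\{\widetilde W_{-1}=0,\ S_{-1}=1+x_1,\ S_0>1\},\qquad P(B)>0 .
\]

In the Erlang queues, $X$ is bounded above, has a fixed negative mean, and has bounded variance. So $E(e^{\eta X})\le r_0<1$ for some $\eta$ and $r_0$ that do not depend on $n$. The maximizers in the suprema defining $W_{-1},W_0,W_1$ are therefore tight in $n$. Since $A_j\to1$ in probability, they agree with those of the limiting queue with probability tending to one. Thus $V_0\to\widetilde V_0$ in probability. On $B$, outside an event of vanishing probability, $V_0=x_1+1-A_{-1}$.

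Given $B$, the variable $U_{-1}$ is uniform on $(1/4,1/2]$, so $2U_{-1}-1$ has mean $-1/4$. By the central limit theorem $G(1)\to1/2$, and \eqref{cond} gives $P(A_{-1}<1\mid B)\to1/2+\theta/16$. Therefore
\[
\lim_{n\to\infty}P(V^\theta>x_1)=P(\widetilde V_0>x_1)+\Big(\frac12+\frac\theta{16}\Big)P(B),
\]
which is strictly increasing in $\theta$.
\end{proof}

We do not determine the smallest Erlang order at which monotonicity can fail.

\section{More general dependence structures}\label{secgen}
Let $P^0$ and $P^1$ be two laws of $(S,A)$ with the same marginals, and put $P^\theta=(1-\theta)P^0+\theta P^1$, $\theta\in[0,1]$. Since $[X-x]^+=\int_x^\infty1\{S>t,\,A\le t-x\}\,dt$,
\begin{equation}\label{kdef}
\begin{aligned}
k(x):=\int_x^\infty d(y)\,dy&=E^0[X-x]^+-E^1[X-x]^+\\
&=\int_x^\infty\big(P^1(S>t,A>t-x)-P^0(S>t,A>t-x)\big)\,dt .
\end{aligned}
\end{equation}

\subsection{Positive regression dependence}
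Following Lehmann \cite{lehmann}, $S$ is \emph{positively regression dependent} on $A$ if its conditional law given $A=a$ is stochastically increasing in $a$. The Gaussian, Clayton, Frank and Gumbel copulas have this property in their ranges of positive dependence. The condition on $\gamma$ below compares two laws by right tail increasingness, in the manner of \cite{hps}.

\begin{theorem}\label{thsi}
Let $A$ be exponential, $\rho<1$, and let $S$ be positively regression dependent on $A$ under both $P^0$ and $P^1$. Suppose that
\[
\gamma(t,y)=P^1(S>t\mid A>y)-P^0(S>t\mid A>y)
\]
is increasing in $y\ge0$ for each $t$. Then $W^1\le_{st}W^0$ and $V^1\le_{st}V^0$. The condition on $\gamma$ holds automatically if $S$ and $A$ are independent under $P^0$.
\end{theorem}
\begin{proof}
Take $\lambda=1$. Truncation preserves the hypotheses, so assume that $S$ is bounded. By Lemma \ref{sens}, it suffices to show that $q\ge0$ on $\mathbb R$ under every $P^\theta$.

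Positive regression dependence holds under $P^\theta$. Using conditional quantiles, write $S=g(A,\zeta)$, where $\zeta$ is independent of $A$ and $g$ increases in its first argument. Let $T_t=\inf\{a>0:g(a,\zeta)>t\}\in[0,\infty]$. Then $\{S>t\}=\{A>T_t\}$ almost surely, and $T_t$ is independent of $A$. Define a positive measure of mass $\rho$ on $\mathbb R$ by
\[
\Gamma(\cdot)=\int_0^\infty P(S>t,\ t-T_t\in\cdot)\,dt .
\]
For $\mathrm{Re}(s)<1$, its two-sided transform is $\Gamma^*(s)=\int_0^\infty e^{-st}E(e^{-(1-s)T_t})dt$. From $e^{-sS}=1-s\int_0^\infty e^{-st}1\{S>t\}dt$ we obtain
\[
E(e^{-sX})=\frac{1-s\Gamma^*(s)}{1-s},\qquad\text{that is,}\qquad1-E(e^{-sX})=\frac{s}{s-1}\big(1-\Gamma^*(s)\big).
\]
At $s=-\eta$ this shows that $\Gamma^*(-\eta)<1$. So on the line $\mathrm{Re}(s)=-\eta$, the transform of $\sum_{n\ge0}P(Z_n\in\cdot)$ is $(1-1/s)\sum_{n\ge0}\Gamma^*(s)^n$. The factor $1-1/s$ is the transform of a unit atom at zero plus Lebesgue measure on $(-\infty,0)$. Hence
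\begin{equation}\label{qsi}
q=(d+k)*\sum_{n\ge0}\Gamma^{*n},
\end{equation}
where $\Gamma^{*n}$ denotes the $n$-fold convolution.

By \eqref{kdef}, $e^{-x}k(x)=\int_x^\infty e^{-t}\gamma(t,t-x)dt$. This is decreasing in $x$, because $\gamma(t,0)=0$ and $\gamma(t,\cdot)$ increases. Its right derivative is $-e^{-x}(d(x)+k(x))$. So $d+k\ge0$, and \eqref{qsi} gives $q\ge0$.

For the last claim, $P^1(S>t\mid A>y)=\int_0^\infty e^{-a}P^1(S>t\mid A=y+a)\,da$ increases in $y$, while under independence $P^0(S>t\mid A>y)$ is constant in $y$.
\end{proof}

\begin{remark}\rm
In this larger class the maximum overlap time has no positive load threshold. Take $\lambda=1$, and let $S=c$ if $A\le c$ and $S=2c$ otherwise. The load $c(1+e^{-c})$ can take any value in $(0,1)$. Since $P(A-S>x)=e^{-2c-x}$ for $x\ge0$, the idle period is exponential with rate one, and \eqref{WH} gives $\pi=1-\rho$. Thus $P(M=0)=(1-\rho)e^{-2c}$. This is smaller than its value $(1-\rho)\phi_S(1)$ under independence.
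\end{remark}

\subsection{The concordance order}
We say that $P^1$ is \emph{more concordant} than $P^0$ if $P^1(S>t,A>y)\ge P^0(S>t,A>y)$ for all $t,y$. Then $k\ge0$ by \eqref{kdef}, so $X^1$ is smaller than $X^0$ in the convex order. As $W$ and $M$ are convex functions of independent increments, both decrease in the increasing convex order. For $W$ this is M\"uller's result \cite{muller}. For the minimum overlap time, only the comparison of means survives.

\begin{theorem}\label{thconc}
\begin{enumerate}
\item[(i)] For any marginals with $\rho<1$, if $P^1$ is more concordant than $P^0$, then $E(V^1)\le E(V^0)\le\infty$.
\item[(ii)] Let $f:[0,\infty)\to\mathbb R$ be continuous and of at most polynomial growth. Suppose that $Ef(V^1)\le Ef(V^0)$ whenever $A$ is exponential (of any rate), $S$ is bounded, $\rho<1$, and $P^1$ is more concordant than $P^0$. Then $f$ is affine and increasing.
\end{enumerate}
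In particular, greater concordance can strictly increase $E(V^2)$, even with Poisson arrivals.
\end{theorem}
\begin{proof}
(i) Differentiating \eqref{spitzer} at $s=0+$ gives $E(W)=\sum_{n\ge1}E(Z_n^+)/n$. By \eqref{MV},
\[
E(V)=\sum_{n\ge2}\frac{E(Z_n^+)}n .
\]
The convex order is closed under convolution, so every term is smaller under $P^1$.

(ii) Fix $\varepsilon>0$ and $\sigma\in(0,e^{-2})$, and let $\lambda\le1/\varepsilon$. Let $(Y,\Delta)$ be a bounded nonnegative pair with $\Delta\le\varepsilon$. Let $A'$ be uniform on $[0,1/\lambda]$ and let $B$ be a fair Bernoulli variable, with $(Y,\Delta)$, $A'$ and $B$ independent. With probability $\sigma$ a customer is of type I, and then
\[
S=A'+Y+\Delta B,\qquad A=\begin{cases}A'+\Delta B&\text{under }P^1,\\ A'+\Delta(1-B)&\text{under }P^0.\end{cases}
\]
For this type, $A$ has the same density $f_I$ under both laws. It is at most $\lambda$ and is supported in $[0,2/\lambda]$. Otherwise the customer is of type II, with $S=0$ and with $A$ having the density $(\lambda e^{-\lambda y}-\sigma f_I(y))/(1-\sigma)$, which is nonnegative.

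The two laws have the same marginals, $A$ is exponential with rate $\lambda$, and $S$ is bounded. Given type I and $(A',Y,\Delta)$, the pair $(S,A)$ is comonotone under $P^1$ and countermonotone under $P^0$. So $P^1$ is more concordant. The type I increment is $Y^1=Y$ under $P^1$, and $Y^0=Y+\Delta(2B-1)$ under $P^0$.

Now let $\lambda\to0$. The density of a type II interarrival time is at most $\lambda/(1-\sigma)$. We may therefore couple that time to be at least $(1-\sigma)\zeta/\lambda$, with $\zeta$ uniform on $(0,1)$. For all small $\lambda$ the increments are then dominated by one bounded i.i.d.\ sequence with negative mean, whose waiting time has an exponential moment. So the queues are stable. By dominated convergence, the inequality $Ef(V^1)\le Ef(V^0)$ passes to the limiting recursion, in which every type II increment resets the waiting time to zero.

In that recursion, let $N$ be the length of the initial run of type I customers among $0,-1,-2,\ldots$. Then $P(N=n)=(1-\sigma)\sigma^n$, and $V_0\le CN$ for a constant $C$. If $N\le1$, then $V_0=0$. If $N=2$, then $V_0=[X_{-1}-X_0^-]^+$. Put $f_0(x)=f(x^+)-f(0)$, and let $\widehat Y^i$ be an independent copy of $Y^i$. Then
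\[
Ef_0(V^i)=\sigma^2Ef_0\big(Y^i-[\widehat Y^i]^-\big)+O(\sigma^3),\qquad i=0,1 .
\]
Letting $\sigma\to0$, we conclude that
\begin{equation}\label{Q}
Ef_0(Y)\le Ef_0\big(Y^0-[\widehat Y^0]^-\big).
\end{equation}

First take $(Y,\Delta)=(a,\varepsilon)$ with $a\ge\varepsilon$. Then \eqref{Q} says that $2f_0(a)\le f_0(a-\varepsilon)+f_0(a+\varepsilon)$. By continuity, $f_0$ is convex on $[0,\infty)$.

Next take $(Y,\Delta)=(0,\varepsilon)$ with probability $r\in(0,1]$, and $(Y,\Delta)=(2\varepsilon,0)$ otherwise. Then \eqref{Q} reduces to
\[
(1-r)\big(f_0(2\varepsilon)-f_0(\varepsilon)\big)\le(1-r/2)f_0(\varepsilon).
\]
The choice $r=1$ gives $f_0(\varepsilon)\ge0$, and $r\to0$ gives $f_0(2\varepsilon)\le2f_0(\varepsilon)$. A convex function that vanishes at zero and satisfies the last inequality is linear on $[0,2\varepsilon]$. Since $\varepsilon$ is arbitrary, $f$ is affine and increasing.
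\end{proof}

\section{Numerical results}\label{secnum}
Consider first the $M/M/1$ queue under the FGM copula, with $\lambda=1$ and service rate $\mu>1$. By \eqref{dp},
\[
d(x)=\frac{\mu}{\mu+1}\left(\frac{e^{-\mu x}}{\mu+2}-\frac{e^{-2\mu x}}{2\mu+1}\right)>0,\qquad x\ge0 .
\]
Both independent terms of $M=W+X^+$ are thus stochastically decreasing in $\theta$. For exponential service, therefore, both overlap times are stochastically decreasing in $\theta$ at every load $\rho<1$.

For $\mu=2$, the number $\tau$ is the positive root of $s^3+3s^2+(2\theta-6)s-8=0$. Formulas \eqref{dp} and \eqref{wf} give
\[
\pi=\frac1\tau,\qquad p=\frac23+\frac\theta{30},\qquad E(W)=\frac1\tau-\frac\theta4,\qquad E(X^+)=\frac16-\frac\theta{20}.
\]
Table \ref{tab} follows from \eqref{MV}, together with $P(M=0)=\pi p$ and $P(V=0)=\pi(2-p)$. The text of \cite[Section 5]{dim} describes the two means as increasing in $\theta$. For the model as defined there, they decrease.

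\begin{table}[ht]
\centering
\begin{tabular}{r|ccccc}
$\theta$&$\tau$&$E(M)$&$E(V)$&$P(M>0)$&$P(V>0)$\\\hline
$-1$&2.222&0.917&0.483&0.715&0.385\\
$-0.5$&2.111&0.790&0.407&0.692&0.361\\
$0$&2.000&0.667&0.333&0.667&0.333\\
$0.5$&1.889&0.546&0.263&0.638&0.303\\
$1$&1.778&0.429&0.196&0.606&0.269
\end{tabular}
\caption{Overlap times in the $M/M/1$ queue under the FGM copula, with $\lambda=1$ and $\mu=2$.}\label{tab}
\end{table}

For an example above the threshold, let $\lambda=1$, and let $S=0.7$ with probability $0.99$ and $S=10$ otherwise, so that $\rho=0.793$. At $\theta=0$, the two terms of \eqref{atom} are approximately $0.00196$ and $-0.00503$. A small positive dependence thus makes a customer less likely to wait, and more likely to meet another customer.

\end{document}
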